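# Fractional Embedding of a Weighted Directed Hypergraph Achieves the Network Coding Capacity of a Mixed Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract** A weighted directed hypergraph on a mixed cycle describes multicast requests on a ring of $n$ nodes with undirected and directed links. We ask how little congestion suffices when the nodes may interact and transmit arbitrary functions of what they know. The links are noiseless, and the messages are independent and uniform. We first prove that every protocol with success probability $\rho>0$ can be replaced by a fractional embedding whose congestion is larger by at most $\log_2(1/\rho)$ on each link. Hence a linear program of polynomial size gives the network coding capacity region of every mixed cycle, for arbitrary multicast requests and with an exponential strong converse. Then we determine all connected simple graphs on which routing achieves capacity for all link types, capacities and requests. They are the trees of rings if each message has one source, and the paths and cycles if several sources are allowed. Finally, we show that the worst-case additive cost of not splitting the messages on a mixed cycle is $\Theta(w_{\max}\log n)$, where $w_{\max}$ is the largest weight, and that unweighted directed hypergraph embedding in a cycle is NP-hard, even within any additive constant.

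**Keywords** Mixed cycle; Directed hypergraph embedding; Network coding; Capacity region; LP-rounding; NP-hardness

## 1 Introduction

Rings are a basic topology in optical networks and parallel computers, and much of their traffic is multicast. The central question about such a ring is how much link capacity a given set of requests needs. It is usually modeled by hypergraph embedding: each request is a hyperedge, each hyperedge is laid along the cycle, and the largest congestion of a link is minimized.

For undirected hyperedges of unit weight, Ganley and Cohoon [7] showed that the problem is NP-hard, and Deng and Li [6] found a polynomial time approximation scheme (PTAS). With weights, Ho and Lee [9] obtained the ratio $1.5+\varepsilon$. When every hyperedge has two nodes, Schrijver, Seymour and Winkler [15] showed that the integral optimum exceeds the fractional one by at most $\frac32w_{\max}$.

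Li and Wang [13] gave a PTAS for unweighted directed hypergraph embedding in a cycle (DHEC), whose one-sink case is polynomially solvable [18]. Li, Li, Li and Zhu [12] united the two link models in the problem of weighted directed hypergraph embedding in a mixed cycle (WDHEMC). They rounded its linear programming relaxation within a factor 2, and they asked whether DHEC has a polynomial algorithm.

These works assume that a node only copies and forwards messages. A node can also combine messages, and such *network coding* may reduce congestion [1]. It does so even in undirected networks, for multicast [4] and for unicast [19]. Thus the value of the relaxation is not evidently a lower bound on the capacity that the requests need.

On cycles, routing has been proved optimal in special cases. These include one-way cycles [8] and unicast requests on bidirected cycles [14]. The closest work is that of Tabatabaei Yazdi, Savari, Kramer, Carlson and Farnoud [16]. They settled undirected cycles when every request is a unicast or a broadcast, and when the nodes of every request are consecutive. To our knowledge, the case of arbitrary multicast requests was open for both undirected and bidirected cycles.

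In this paper, we settle it for all mixed cycles: the relaxation of [12] describes exactly what the cycle can carry. If the relaxation has value $B^*$, then every protocol of congestion $B$ succeeds with probability at most
$$2^{\,B-B^*}.$$
The protocol may be nonlinear, interactive and randomized, and a message may have several sources. The comparison holds on all links simultaneously, so it gives the whole capacity region (Theorem 1 and Corollary 1). One chord already destroys this property, and we characterize the graphs that have it for all link types and capacities (Theorem 2).

We then compare protocols with ordinary, unsplit embeddings. A polynomial algorithm comes within $O(w_{\max}\log n)$ of $B^*$, and this order cannot be improved (Theorems 3 and 4). The same construction shows that DHEC is NP-hard, which answers the question of [12] negatively unless P = NP.

Section 2 contains the definitions. Section 3 proves the capacity theorem, Section 4 treats other graphs, and Section 5 treats unsplit embeddings. The last section lists some remaining questions.

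## 2 Preliminaries

A *mixed cycle* has $n\ge3$ nodes, numbered clockwise modulo $n$. For integers $p\le q$, we write $[p,q]$ for the clockwise stretch from $p$ to $q$. The edge $e_i$ has two *arcs*, $e_i^+=(i,i+1)$ and $e_i^-=(i+1,i)$. Either the two arcs together form one *undirected link*, or each of them is a *directed link*.

There are $m$ directed hyperedges $h_j=(U_j,S_j)$ with weights $w_j\ge0$. Here $U_j\neq\emptyset$ is the set of *sources* and $S_j$ is a disjoint set of *sinks*. Sources and sinks are called *terminals*. The WDHEMC problem has $|U_j|=1$ for all $j$. In the DHEC problem, moreover, all weights are 1 and all links are directed.

An *embedding* of $h_j$ is a set of arcs along which every sink is reachable from a source. The sources of $h_j$ cut the cycle into *sections* $[s,s']$, where $s'=s+n$ if there is only one source. The terminals cut each section into *gaps*. For a gap $g=[u,v]$ of the section $[s,s']$, put
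$$P_g=\{e_s^+,\dots,e_{u-1}^+\}\cup\{e_v^-,\dots,e_{s'-1}^-\}.$$
Choosing one gap in each section and uniting the sets $P_g$ gives an embedding. Every embedding contains one of this form: in each section, take for $u$ the last terminal before $s'$ that is reached clockwise from $s$. On a cycle we therefore consider only such embeddings.

A *fractional embedding* assigns to each $h_j$ a probability distribution on its embeddings. The *load* of an arc is $\sum_jw_j\Pr[h_j\text{ uses the arc}]$, and the *congestion* of a link is the total load of its arcs. The least maximum congestion $B^*$ is the value of the following linear program, in which $w_g$ is the weight of the hyperedge that owns the gap $g$:
$$
\begin{array}{rll}
\min & B & \\
\text{s.t.} & \sum_{a\in\ell}\ \sum_{g:\,a\in P_g}w_gx_g\le B & \text{for each link }\ell,\\
& \sum_{g\text{ in }\sigma}x_g=1 & \text{for each section }\sigma\text{ of each hyperedge},\\
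& x_g\ge0 & \text{for each gap }g.
\end{array}
$$
For single sources this is the relaxation of [12]. We denote the integral optimum by $OPT$.

We now define protocols. Let the weights be integers, and let $M_1,\dots,M_m$ be independent messages, with $M_j$ uniform on $\{0,1\}^{w_j}$. Initially $M_j$ is known to the nodes of $U_j$. A deterministic *protocol* is a finite sequence of transmissions $Z_1,Z_2,\dots$, each on a prescribed arc and from a finite alphabet. Each $Z_k$ is a function of the sender's initial messages and the symbols it has received earlier. At the end, every node of $S_j$ computes a guess of $M_j$ from its initial messages and received symbols. The protocol *succeeds* if all guesses are correct.

The *transcript* of an edge or link is the sequence of symbols sent on its arcs. The *congestion* of a link is the logarithm of the number of its possible transcripts, and the congestion of the protocol is the maximum over all links. All logarithms have base 2. Thus a link that carries $B$ bits has congestion at most $B$. Adaptive schedules are covered by treating silence as a symbol. A randomized protocol is a random choice of a deterministic one, independent of the messages, and each link is charged its largest congestion over these choices.

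Let the links have capacities $\kappa(\ell)\ge0$. A rate vector $r\in\mathbb R_{\ge0}^m$ is *achievable* if there are protocols, indexed by $N\to\infty$, with weights $Nr+o(N)$, congestion at most $N\kappa(\ell)$ on every link $\ell$, and success probability tending to 1. It is *routable* if some fractional embedding with weights $r$ respects the capacities. Every routable vector is achievable: if $h_j$ uses an embedding with probability $x$, forward $\lfloor Nr_jx\rfloor$ bits along it. Embeddings, protocols and these two notions are defined in the same way on any connected graph.

## 3 The Capacity of a Mixed Cycle

In Lemmas 1–3 we fix a deterministic protocol. We let $M=(M_1,\dots,M_m)$ have *any* joint distribution supported on inputs where the protocol succeeds. The messages need not be independent here, which will allow us to condition on success. We write $H$ for entropy, $M_J=(M_j)_{j\in J}$ and $w(J)=\sum_{j\in J}w_j$.

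Let $T_i$ be the transcript of the edge $e_i$, in both directions, and let $T_i^{<k}$ be its part before transmission $k$. For $J\subseteq\{1,\dots,m\}$, define
$$a_i(J)=\sum_{k\text{ on }e_i^+}H(Z_k\mid T_i^{<k},M_J),\qquad b_i(J)=\sum_{k\text{ on }e_i^-}H(Z_k\mid T_i^{<k},M_J).$$
Put $a_i=a_i(\emptyset)$ and $b_i=b_i(\emptyset)$. By the chain rule,
$$a_i(J)+b_i(J)=H(T_i\mid M_J),\tag{1}$$
and both terms vanish for $J=\{1,\dots,m\}$. These quantities are causally conditioned entropies in the sense of Kramer [10]. A transcript inequality is also used for undirected unicast networks in [20].

Let $O_q=\{j:q\in U_j\}$, and let $X_q=(M_{O_q},T_{q-1},T_q)$ be everything that node $q$ sees. If $q$ is a terminal of $h_j$, then $X_q$ determines $M_j$.

**Lemma 1.** If $J'\subseteq J\cup O_q$, then
$$H(X_q\mid T_{q-1},M_J)\le w(O_q\setminus J)+b_q(J')-b_{q-1}(J).$$

**Proof.** Expand $H(X_q\mid M_J)$ by the chain rule, revealing first $M_{O_q}$ and then the symbols on $e_{q-1}$ and $e_q$ in order of time. The first term is at most $w(O_q\setminus J)$. Each symbol sent by $q$ is determined by what has been revealed, so it contributes zero.

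Removing conditions cannot decrease entropy. Hence the symbols arriving from $q-1$ contribute at most $a_{q-1}(J)$. Those arriving from $q+1$ contribute at most $b_q(J')$, because $M_{J'}$ is already among the conditions. Therefore
$$H(X_q\mid M_J)\le w(O_q\setminus J)+a_{q-1}(J)+b_q(J').$$
Since $T_{q-1}$ is part of $X_q$, subtracting (1) for $i=q-1$ proves the lemma. □

As is usual in comparisons of coding and routing [8, 16], we pass to the dual problem. Give the arcs $e_i^+$ and $e_i^-$ lengths $\alpha_i\ge0$ and $\beta_i\ge0$. Write
$$\alpha[p,q]=\sum_{i=p}^{q-1}\alpha_i,\qquad\beta[p,q]=\sum_{i=p}^{q-1}\beta_i,\qquad A=\sum_{i=1}^n\alpha_i.$$
For a section $[s,s']$ of $h_j$, let $\lambda_j(s,s')$ be the minimum of $\alpha[s,u]+\beta[v,s']$ over its gaps $[u,v]$. The sum $\lambda_j$ of these minima over all sections is the length of a shortest embedding of $h_j$.

The main step is to choose the sets $J$ in Lemma 1 so that the conditional terms cancel around the cycle. For a node $q$, let $[s,s']$ be the section of $h_j$ with $s<q\le s'$, and define
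$$\tau_j(q)=\alpha[s,q]+\beta[q,s']-\lambda_j(s,s').$$
This is the extra length needed to reach $q$ from both sides. At node $q$ we shall condition on the messages in increasing order of $\tau_j(q)$.

**Lemma 2.** For every $j$ and $q$, the following hold.

(a) If $u$ is the last terminal of $h_j$ with $u<q$, then $\tau_j(q)\ge\alpha[u,q]\ge\alpha_{q-1}$.

(b) If $q\notin U_j$, then $\tau_j(q+1)=\tau_j(q)+\alpha_q-\beta_q$.

(c) $\sum_{q\in U_j}\tau_j(q)=A-\lambda_j$.

**Proof.** The gap $[u,v]$ that starts at $u$ satisfies $s\le u<q\le v\le s'$. So $\lambda_j(s,s')\le\alpha[s,u]+\beta[q,s']$, which gives (a). If $q$ is not a source, then $q$ and $q+1$ use the same section, which gives (b). Finally, $\tau_j(s')=\alpha[s,s']-\lambda_j(s,s')$, and summing over the sections gives (c). □

**Lemma 3.** For all nonnegative lengths,
$$\sum_{j=1}^mw_j\lambda_j\le\sum_{i=1}^n(\alpha_ia_i+\beta_ib_i)+A\Big(\sum_{j=1}^mw_j-H(M)\Big).$$

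**Proof.** For integers $p<q\le p+n$, put
$$d(p,q)=H(X_q\mid T_p,X_{p+1},\dots,X_{q-1}).$$
All these variables are functions of $M$, and $X_{p+1},\dots,X_{p+n}$ together determine $M$. The chain rule and (1) give
$$\sum_{q=p+1}^{p+n}d(p,q)=H(M)-a_p-b_p.\tag{2}$$
For real $t$, let $J_q(t)=\{j:\tau_j(q)\le t\}$, and define
$$I_q=\int_0^\infty H\big(X_q\mid T_{q-1},M_{J_q(t)}\big)\,dt,\qquad\Psi_q=\int_0^\infty b_{q-1}\big(J_q(t)\big)\,dt.$$
Both integrands are nonnegative step functions that vanish for large $t$. Both integrals depend only on $q$ modulo $n$. We estimate $\sum_qI_q$ in two ways.

*Lower bound.* Let $q-n\le p<q$ and $\alpha[p+1,q]\le t<\alpha[p,q]$. Take $j\in J_q(t)$, and let $u$ be the last terminal of $h_j$ before $q$. Lemma 2(a) gives $\alpha[u,q]\le t<\alpha[p,q]$, so $p<u<q$. Thus $(T_p,X_{p+1},\dots,X_{q-1})$ determines $M_{J_q(t)}$. It also determines $T_{q-1}$. Consequently the integrand of $I_q$ is at least $d(p,q)$.

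For fixed $q$, these ranges of $t$ are disjoint and have lengths $\alpha_p$. By periodicity and (2),
$$\sum_{q=1}^nI_q\ \ge\ \sum_{q=1}^n\sum_{p=q-n}^{q-1}\alpha_p\,d(p,q)\ =\ A\,H(M)-\sum_{p=1}^n\alpha_p(a_p+b_p).\tag{3}$$

*Upper bound.* By Lemma 2(b), the sets $J=J_q(t)$ and $J'=J_{q+1}(t+\alpha_q-\beta_q)$ agree outside $O_q$. So Lemma 1 applies to them. Integrating it over $t\ge0$, we get
$$I_q\le\sum_{j\in O_q}w_j\tau_j(q)+\int_{\alpha_q-\beta_q}^\infty b_q\big(J_{q+1}(t)\big)\,dt-\Psi_q.$$
By Lemma 2(a), $J_{q+1}(t)$ is empty for $t<\alpha_q$. Put $R=\int_{\alpha_q}^\infty b_q(J_{q+1}(t))\,dt$. Then the displayed integral equals $\beta_qb_q+R$, while $\Psi_{q+1}=\alpha_qb_q+R$. Hence
$$I_q\le\sum_{j\in O_q}w_j\tau_j(q)+(\beta_q-\alpha_q)b_q+\Psi_{q+1}-\Psi_q.$$
The terms $\Psi_q$ cancel when we sum around the cycle. By Lemma 2(c),
$$\sum_{q=1}^nI_q\le\sum_{j=1}^mw_j(A-\lambda_j)+\sum_{q=1}^n(\beta_q-\alpha_q)b_q.\tag{4}$$
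Combining (3) and (4), and cancelling $\sum_q\alpha_qb_q$, proves the lemma. □

We return to independent uniform messages.

**Theorem 1.** Suppose that a protocol on a mixed cycle succeeds with probability $\rho>0$. Then there is a fractional embedding whose congestion on every link is at most that of the protocol on the same link plus $\log(1/\rho)$. In particular, a protocol of congestion $B$ has $\rho\le2^{B-B^*}$.

**Proof.** By averaging, we may fix the random choice so that the success probability is at least $\rho$. Let $M$ be uniform on the inputs where this deterministic protocol succeeds, and put $\Delta=\log(1/\rho)$. Then $H(M)\ge\sum_jw_j-\Delta$. Lemma 3 yields
$$\sum_jw_j\lambda_j\le\sum_i\big(\alpha_i(a_i+\Delta)+\beta_ib_i\big)\quad\text{for all }\alpha,\beta\ge0.\tag{5}$$

Let $Q\subseteq\mathbb R^{2n}$ consist of the vectors that are coordinatewise at least the arc loads of some fractional embedding. This set is closed, convex and closed upward. A point outside $Q$ is therefore strictly separated from it by a nonnegative linear functional $(\alpha,\beta)$. The minimum of that functional on $Q$ is $\sum_jw_j\lambda_j$. So (5) shows that some fractional embedding has load at most $a_i+\Delta$ on $e_i^+$ and at most $b_i$ on $e_i^-$, for all $i$.

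If $e_i$ is an undirected link, then $a_i+b_i=H(T_i)$ is at most its congestion in the protocol. Suppose that $e_i^+$ is a directed link. Dropping the counterclockwise symbols from the conditions shows that $a_i$ is at most the entropy of the transcript of $e_i^+$, and hence at most its congestion. The same argument applies to $b_i$ and $e_i^-$. □

The bound on $\rho$ can hold with equality. Let two nodes of an undirected cycle exchange messages of $w$ bits, so that $B^*=w$. If nothing is sent and each node guesses that the two messages are equal, then $B=0$ and $\rho=2^{-w}$.

**Corollary 1.** On a mixed cycle with arbitrary capacities and hyperedges, a rate vector $r$ is achievable if and only if it is routable. If it is not routable, there is a $\delta>0$ such that protocols with weights $Nr+o(N)$ and link congestions at most $N\kappa(\ell)$ succeed with probability at most $2^{-\delta N+o(N)}$.

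**Proof.** Let $r$ be not routable. By compactness, there is a $\delta>0$ such that every fractional embedding with weights $r$ exceeds some capacity by at least $\delta$. With weights $Nr+o(N)$, every fractional embedding exceeds some $N\kappa(\ell)$ by at least $\delta N-o(N)$. Now apply Theorem 1. □

For rational data, achievability on a mixed cycle can therefore be decided in polynomial time by linear programming.

## 4 The Graphs on Which Routing Is Optimal

A *mixed network* on a graph $G$ makes each edge one undirected link or two directed links, and gives every link a nonnegative capacity. A *tree of rings*, or cactus, is a connected graph in which every block is an edge or a cycle. The counterexamples below are forms of the butterfly network [1] and of the basic example of index coding [2].

**Theorem 2.** Let $G$ be a connected simple graph.

(a) Achievable and routable rates coincide for all mixed networks on $G$ and all sets of single-source hyperedges if and only if $G$ is a tree of rings.

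(b) They coincide for all mixed networks on $G$ and all sets of hyperedges with any number of sources if and only if $G$ is a path or a cycle.

**Proof.** A path can be completed to a cycle by links of capacity zero, with new nodes if necessary. So Corollary 1 gives the sufficiency in (b). Three cases remain.

*Case 1. Sufficiency in (a).* Let $D$ be a block of a tree of rings. Each component left after deleting the edges of $D$ contains exactly one node of $D$. Let $\pi$ map the component to that node. A protocol on $G$ gives a protocol on $D$, in which node $q$ simulates $\pi^{-1}(q)$. It serves the hyperedges $(\pi(U_j),\pi(S_j)\setminus\pi(U_j))$. Hence every rate vector achievable on $G$ is routable for these hyperedges on $D$.

For each $j$, sample an embedding in every block and take their union. A path from the source $u$ to a sink $v$ enters each block it crosses at $\pi(u)$ and leaves at $\pi(v)$. So the union is an embedding of $h_j$. Every link belongs to one block, so all capacities are respected.

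*Case 2. Necessity in (a).* A block that is neither an edge nor a cycle contains two nodes $x,y$ joined by three internally disjoint paths. Since $G$ is simple, two of the paths have interior nodes, say $s_1$ and $s_2$. Make all links directed. Give capacity 1 to the arcs leading along these two paths from $y$ through $s_i$ to $x$, and to the arcs leading along the third path from $x$ to $y$. All other capacities are zero.

Let $s_1$ and $s_2$ exchange messages. Both send their messages to $x$, which sends $M_1\oplus M_2$ through $y$ to both of them. This achieves the rates $(1,1)$. In a routing, both messages must use the third path, so $r_1+r_2\le1$.

*Case 3. Necessity in (b).* If $G$ is neither a path nor a cycle, some node $x$ has three neighbors $y,s_1,s_2$. Make these three edges undirected links of capacity 1, and give all other links capacity zero. Take $h_1=(\{y,s_1\},\{s_2\})$ and $h_2=(\{y,s_2\},\{s_1\})$. Sending $M_1\oplus M_2$ from $y$ through $x$ to $s_1$ and $s_2$ achieves $(1,1)$. Every embedding within the three links uses at least two of them, so routing requires $2r_1+2r_2\le3$. □

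Theorem 1 fails after adding one chord even when all links are undirected, the capacities are equal and each message has one source. Take the cycle $x,s_1,t_1,y,t_2,s_2$ with the chord $xy$, and let $h_i=(\{s_i\},\{x,t_1,t_2\})$ have weight 1 for $i=1,2$. Node $s_i$ sends $M_i$ to $x$ and $t_i$. Node $x$ sends $M_1\oplus M_2$ through $y$ to $t_1$ and $t_2$. This protocol has congestion 1. The four terminals of each hyperedge induce a disconnected graph, so each embedding uses at least four of the seven edges. Hence $B^*\ge8/7$.

## 5 Rounding and Hardness for the Integral Version

We now determine how much is lost on a mixed cycle when messages cannot be split. The algorithm adapts the block technique of Bohus [3] for the discrepancy of permutations. Let $F$ denote the current number of fractional variables.

***Checkpoint Rounding*** *Algorithm*

*Step 1.* Solve the linear program. Move to a vertex of the polytope of fractional embeddings with the same $2n$ arc loads.

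*Step 2.* While $F\ge16$, do the following. Fix all integral variables. For each fractional variable, with gap $[u,v]$ in a section $[s,s']$, put one mark on each of $s,u,v,s'$. For $1\le i\le n$, let $\mu_i$ count the marks on the nodes $2,\dots,i$. Group the edges $e_i$ by the value of $\lfloor\mu_i/64\rfloor$, and choose one *checkpoint* edge in each group. Move to a vertex of the polytope in the unfixed nonnegative variables that preserves the section equations and both arc loads at every checkpoint. Erase the marks.

*Step 3.* In each section that is still fractional, choose any gap.

**Theorem 3.** For rational weights, the algorithm finds in polynomial time an integral embedding of congestion at most $B^*+O(w_{\max}\log n)$.

**Proof.** A section with a fractional variable has at least two of them, so at most $F/2$ section equations involve fractional variables. At a vertex, the columns of the positive variables are linearly independent. After Step 1 we therefore have $F\le2n+F/2$, that is, $F\le4n$.

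A round of Step 2 has at most $F/16+1$ checkpoints. It leaves at most $F/2+F/8+2\le3F/4$ fractional variables. Hence there are $O(\log n)$ rounds, each solving one linear program.

Fewer than 64 marks separate an edge from its checkpoint. So the loads of their clockwise arcs have different coefficients for fewer than 64 unfixed variables, and the same holds for their counterclockwise arcs. Each difference of coefficients is at most $w_{\max}$ in absolute value, and each variable changes by at most 1. Since the checkpoint loads are preserved, a round changes every arc load by at most $64w_{\max}$. Step 3 adds at most $8w_{\max}$. □

**Corollary 2.** For positive integer weights, the least congestion of a protocol with success probability at least $1/2$ lies between $B^*-1$ and $B^*+O(\log n)$. The embedding of Theorem 3 exceeds it by at most $O(w_{\max}\log n)$.

**Proof.** The lower bound is Theorem 1. For the upper bound, apply Theorem 3 with each bit regarded as a hyperedge of weight 1. The last statement follows from the lower bound. □

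For the negative results we use an auxiliary problem. A *covering instance* has a row of $L\ge2$ *cells* and $f\ge1$ *families*. Each family is a nonempty set of pairwise disjoint intervals of cells. A *selection* takes one interval from each family, and $\mathrm{cov}(z)$ is the number of selected intervals that contain the cell $z$.

**Lemma 4.** Given a covering instance and an integer $k\ge1$, put $K=fL$. In time polynomial in $f,L,k$, one can construct a DHEC instance on $L(K+1)$ nodes, with each edge assigned to a cell, such that the following hold.

(a) Every selection gives an embedding in which each edge of each cell $z$ has clockwise load at most $K+k-\mathrm{cov}(z)$ and counterclockwise load $K$.

(b) If every selection leaves some cell uncovered, then $OPT\ge K+k/2$.

**Proof.** Represent the cells $z=1,\dots,L$ by consecutive paths of $K+1$ edges, forming a cycle that starts and ends at node 0. We create three kinds of hyperedges.

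- Each family gives a *main* hyperedge with source 0. Its sinks are all other nodes, except the interior nodes of the paths that represent its intervals. Its gaps are these intervals and single edges.
- There are $K-f$ *broadcast* hyperedges, from node 0 to all other nodes. Their gaps are single edges.
- Each edge $e_i$ of cell $z$ has $K+k$ *fillers*, each with one sink. Of these, $f(z-1)+k$ go from $i$ to $i+1$, and $f(L-z+1)$ go from $i+1$ to $i$.

(a) Route each filler on its own edge, and let each main hyperedge omit its selected interval. Let each broadcast hyperedge omit the last edge of some cell, distributed so that exactly $f$ of the $K$ omitted gaps end at the right end of each cell. This is possible because there are only $f$ main hyperedges.

Consider an edge of cell $z$. Exactly $f(z-1)$ main and broadcast hyperedges use it counterclockwise. At most $f(L-z+1)-\mathrm{cov}(z)$ use it clockwise. Adding the fillers proves (a).

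(b) Take any embedding. By hypothesis, some cell $z$ lies in none of the intervals omitted by the main hyperedges. So each of the $K$ main and broadcast hyperedges omits at most one edge of $z$. Every filler belonging to an edge of $z$ uses at least one edge of $z$, whichever way it is routed. The total load on the $K+1$ edges of $z$ is thus at least
$$K\cdot K+(K+1)(K+k)>(K+1)(2K+k-1).$$
Some edge has total load at least $2K+k$, and one of its two links carries at least half of it. □

We amplify the gap by nesting, in the spirit of the recursive constructions of Chuzhoy and Naor [5] and the tree matrices of Kunisky [11]. For a covering instance $\mathcal I$, put $\mathcal I^1=\mathcal I$. Obtain $\mathcal I^k$ by replacing each cell of $\mathcal I$ with a separate copy of $\mathcal I^{k-1}$, and keeping the families of $\mathcal I$ with their intervals stretched accordingly. It has $L^k$ cells and at most $fL^k$ families.

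If some selection covers all cells of $\mathcal I$, then using it in every copy covers all cells of $\mathcal I^k$ at least $k$ times. Otherwise every selection of $\mathcal I^k$ leaves a cell uncovered, as we see by descending into an uncovered cell at each level.

**Theorem 4.** The following hold for the DHEC problem.

(a) There are instances with arbitrarily large $n$ and $OPT\ge B^*+\Omega(\log n)$.

(b) For every fixed integer $c\ge0$, it is NP-hard to find an embedding of congestion at most $OPT+c$.

**Proof.** (a) Let $\mathcal I$ have two cells and the single family $\{\{1\},\{2\}\}$. Apply Lemma 4 to $\mathcal I^{2k}$ and $k$, so that $n=2^{\Theta(k)}$. Every selection leaves a cell uncovered, and hence $OPT\ge K+k/2$. A uniformly random selection covers each cell $k$ times in expectation. Averaging the embeddings of Lemma 4(a) gives $B^*\le K$.

(b) Satisfiability is NP-complete for CNF formulas in which every variable occurs at most three times [17]. After repeatedly eliminating variables that occur with only one sign, and complementing variables where necessary, we may assume that every variable occurs once negatively and once or twice positively.

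Build $\mathcal I$ with one cell for each clause and two adjacent cells $x',x''$ for each variable $x$. The variable $x$ has three families of two intervals each:

- $\{x',x''\}$, and the cell of the clause containing $\neg x$;
- $\{x'\}$, and the cell of the first clause containing $x$;
- $\{x''\}$, and the cell of the last clause containing $x$.

Take a satisfying assignment. If $x$ is true, let its first family cover $x',x''$ and let the other two select their clauses. If $x$ is false, make the opposite three choices. This covers all cells.

Conversely, suppose a selection covers all cells. Set $x$ false exactly when its first family selects a clause. In that case the other two families must select $x'$ and $x''$. So every clause is covered through a true literal, and the formula is satisfiable.

Apply Lemma 4 to $\mathcal I^k$ and $k=2c+1$. This is a polynomial reduction for fixed $c$. A satisfiable formula gives $OPT\le K$, and an unsatisfiable one gives $OPT>K+c$. An embedding of congestion at most $OPT+c$ distinguishes the two cases. □

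In part (a), multiply all weights by a common denominator of an optimal fractional solution. Forwarding pieces of the messages then attains the fractional optimum exactly, while every unsplit embedding exceeds it by $\Omega(w_{\max}\log n)$. So the term $w_{\max}\log n$ has the right order in both Theorem 3 and Corollary 2.

## 6 Conclusion

For independent uniform messages on a noiseless mixed cycle, the linear relaxation of hypergraph embedding is the exact limit of communication, and the success probability falls exponentially beyond it. For single-source requests with arbitrary link types and capacities, routing achieves capacity on precisely the trees of rings. Requiring unsplit embeddings on a cycle costs an additive $\Theta(w_{\max}\log n)$ in the worst case, and makes even the unweighted directed problem NP-hard.

Theorem 2(a) allows directed links. Which graphs have no coding advantage for single-source multicast requests when all links are undirected? Does the method of Section 3 extend to wireless rings, where one transmission is heard by both neighbors? For which correlated messages can it give the exact capacity?

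## References

[1] R. Ahlswede, N. Cai, S.-Y.R. Li, and R.W. Yeung. Network information flow. *IEEE Transactions on Information Theory*, 46(4), 1204-1216, 2000.

[2] Y. Birk and T. Kol. Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients. *IEEE Transactions on Information Theory*, 52(6), 2825-2830, 2006.

[3] G. Bohus. On the discrepancy of 3 permutations. *Random Structures and Algorithms*, 1(2), 215-220, 1990.

[4] M. Braverman and Z. He. Undirected multicast network coding gaps via locally decodable codes. *Proceedings of FOCS*, 2025.

[5] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *Journal of the ACM*, 53(5), 707-721, 2006.

[6] X. Deng and G. Li. A PTAS for embedding hypergraph in a cycle (extended abstract). *Proceedings of ICALP*, 433-444, 2004.

[7] J.L. Ganley and J.P. Cohoon. Minimum-congestion hypergraph embedding in a cycle. *IEEE Transactions on Computers*, 46(5), 600-602, 1997.

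[8] N.J.A. Harvey, R. Kleinberg, and A. Rasala Lehman. On the capacity of information networks. *IEEE Transactions on Information Theory*, 52(6), 2345-2364, 2006.

[9] H. Ho and S. Lee. Improved approximation algorithms for weighted hypergraph embedding in a cycle. *SIAM Journal on Optimization*, 18(4), 1490-1500, 2007.

[10] G. Kramer. *Directed Information for Channels with Feedback*. Doctoral thesis, ETH Zürich, 1998.

[11] D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. *SIAM Journal on Discrete Mathematics*, 37(2), 2023.

[12] J. Li, W. Li, J. Li, and J. Zhu. Approximation algorithms for embedding a weighted directed hypergraph on a mixed cycle. *Proceedings of the Eighth International Symposium on Operations Research and Its Applications (ISORA)*, 2009.

[13] K. Li and L. Wang. A polynomial time approximation scheme for embedding a directed hypergraph on a ring. *Information Processing Letters*, 97, 203-207, 2006.

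[14] S.A. Savari and G. Kramer. The multimessage unicast capacity region for bidirectional ring networks. *Proceedings of ISIT*, 2006.

[15] A. Schrijver, P. Seymour, and P. Winkler. The ring loading problem. *SIAM Review*, 41(4), 777-791, 1999.

[16] S.M.S. Tabatabaei Yazdi, S.A. Savari, G. Kramer, K. Carlson, and F. Farnoud. On the multimessage capacity region for undirected ring networks. *IEEE Transactions on Information Theory*, 56(4), 1930-1947, 2010.

[17] C.A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 85-89, 1984.

[18] G. Wilfong and P. Winkler. Ring routing and wavelength translation. *Proceedings of SODA*, 333-341, 1998.

[19] X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

[20] A transcript inequality and a contraction bound for undirected multiple-unicast networks. arXiv:2612.30597, 2026.
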